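\documentclass[11pt]{article}

\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\usepackage{microtype}
\usepackage{enumitem}

\allowdisplaybreaks
\setlist{nosep,leftmargin=*}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Hh}{\mathcal H}
\newcommand{\Ff}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
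\newcommand{\Risk}{R_P}

\title{Sharp threshold-rank generalization bounds for realizable SVM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Train the homogeneous hard-margin support vector machine on \(m\) independent
observations in a real Hilbert space, and weight its Gram matrix by the dual
coefficients. The trace of the weighted matrix is at most the squared
radius--margin ratio \(K_m\), and Hanneke and Kontorovich proved that the risk
is \(O((K_m+\log(1/\delta))/m)\). We show that only the eigenvalues near or
above one need to be counted. Fix \(\tau\in(0,1)\), and let \(N_m\) be the
number of eigenvalues exceeding \(\tau\). With probability at least
\(1-\delta\), if the sample is separable, then
\[
 \Risk(u_m)\le\frac{C_\tau}{m}
 \left(N_m\log\left(2+\frac{K_m}{N_m}\right)+\log\frac1\delta\right).
\]
Since \(N_m\le K_m/\tau\), this contains the margin bound up to a constant.
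The full theorem has a truncation of \(K_m\) inside the logarithm, and it
improves the margin bound by a factor of order \(m\) on a Gaussian mixture in
which every observation is a support vector. The threshold cannot be raised
to one, and a matching lower bound shows that the logarithm is necessary.

The proof counts sets of constraints that are all misclassified once they are
deleted. If each such set has \(q\) elements and leaves at most \(d\) large
eigenvalues, under a budget \(k\ge d\) on the truncated ratio, then there are
at most \(\exp(O_\tau(d\log(ek/d)+q))\) of them.

The main step is to confine the deletions to a random set. A volume argument
shows that, with probability \(\exp(-O_\tau(d\log(ek/d)))\), this set carries
only a small share of every large score change coming from the top
eigenspace. The small eigenvalues cannot move the separator by themselves.
The surviving separators therefore have variance at most \(d\), and an
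entropy induction counts them.
\end{abstract}

\section{Introduction and spectral overview}
\label{sec:introduction}

We study the exact hard-margin SVM without intercept, in the setting of
Hanneke and Kontorovich~\cite{HK26}. Their theorem bounds its risk by
\(648(K_m+\log(1/\delta))/m\), where \(K_m=r_m^2/\gamma_m^2\) is formed from
the training radius and the margin. This is the optimal order among bounds
that depend on the sample only through \(K_m\). We replace \(K_m\) by a
smaller statistic of the trained machine. The present section describes the
argument informally; definitions and statements follow in
Section~\ref{sec:definitions}.

\subsection{Why a weighted spectrum appears}

Write the separator as \(u_m=\sum_i\alpha_iY_iX_i\), with dual coefficients
\(\alpha_i\ge0\), and consider the operator
\[
 A_m:=\sum_i\alpha_i\,X_i\otimes X_i .
\]
Because \(\sum_i\alpha_i=\norm{u_m}^2\), its trace is at most \(K_m\). The
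margin bound thus charges each eigenvalue of \(A_m\) its full size. This is
wasteful at both ends of the spectrum. A very large eigenvalue is still only
one direction, and many small eigenvalues may add up to order \(m\) without
causing any errors. The number of eigenvalues above a fixed level is called a
\emph{threshold rank} in spectral graph theory~\cite{ABS15}, and we borrow
the term.

\subsection{The geometry below the threshold}

As in~\cite{HK26}, a ghost sample reduces the problem to counting
\emph{deletion sets}. These are subsets \(B\) of a fixed list
\(x_1,\ldots,x_n\) such that the separator \(u_B\) trained without \(B\)
misclassifies all of \(B\). For a random deletion set, put \(U=u_B\). The KKT
identity of~\cite{HK26} reads
\[
 t:=\E\norm{U-\E U}^2=\sum_i\E\alpha_i(B)\,\bigl(1-\ip{\E U}{x_i}\bigr).
\]
A deletion lowers the score of the deleted point by at least one. When
deletions are rare, the mean deficit \(1-\ip{\E U}{x_i}\) is therefore at most
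about the variance of that score. The weighted sum of these variances is the
mean value of the dual-weighted quadratic form at \(U-\E U\). Eigenvalues
below \(\tau\) contribute at most \(\tau t\) to it, and for \(\tau<1\) this
can be absorbed into the left side. So the spread of the separators must be
sustained by the top eigenspaces.

\subsection{The main difficulty}

Each top eigenspace has small dimension \(d\), but it changes with \(B\), so
there is no fixed subspace to discretize. We instead draw one random index
set \(T\) and keep only those \(B\) that lie inside \(T\) and for which \(T\)
is \emph{safe}. Safety means that, for every direction in the top eigenspace
of \(B\), the large score changes on \(T\) have only a small share of the
total dual-weighted change, up to an additive \(O(d)\).

Safety concerns a single deletion set, so its probability can be estimated in
a single \(d\)-dimensional space. We show that each dyadic range of large dual
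coefficients costs a factor \(e^{-O(d)}\), and that all the small coefficients
together cost one more such factor. There are logarithmically many ranges.

\subsection{How the pieces fit together}

\begin{enumerate}
\item A volume submartingale and a random-sign argument bound the probability
of safety from below (Section~\ref{sec:safe}).
\item Safety and the KKT identity give \(t\le d\), and an entropy induction
turns this into a count (Section~\ref{sec:count}).
\item The ghost sample converts the count into the risk bound
(Section~\ref{sec:statistical}).
\item A self-similar planar construction gives the matching lower bound
(Section~\ref{sec:lower}).
\end{enumerate}

The deletion model, the KKT identity, the concave potential in the entropy
induction, and the ghost-sample reduction come from~\cite{HK26}. Isolating
configurations with a random set goes back to the set-pair method of
Bollob\'as and Tuza~\cite{B65,T87}. The idea of following the volume of a set
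as segments are randomly added and subtracted is due to Reis and
Rothvoss~\cite{ReRo26}, who use it for \(\ell_1\) sparsification. We need a
version for an inhomogeneous loss, and prove it in full.

Among other SVM bounds, stable compression charges every support
vector~\cite{BHMZ20,HK21,CG23}. Leave-one-out arguments use the dual
coefficients, but control the expected risk~\cite{JH99,VC00,RaRe26}. Local
Rademacher bounds use the unweighted kernel spectrum and pay for the sum of
its small eigenvalues~\cite{BBM05}.

\section{Notation, models, and theorem statements}
\label{sec:definitions}

\subsection{Conventions}

We work in a real Hilbert space \(\Hh\), and write \([n]=\{1,\ldots,n\}\),
\(s_\pm=\max\{\pm s,0\}\), and \((x\otimes x)v=\ip vx x\). Logarithms are
natural, and \(\log_+s=(\log s)_+\). Throughout, \(\tau\in(0,1)\) is fixed and
\[
 \eps:=\frac{1-\tau}{16}.
\]
Positive constants \(C_\tau,c_\tau\) depend only on \(\tau\). A random set
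\emph{of density \(\zeta\)} contains each index independently with
probability \(\zeta\). We use the two even convex functions
\[
 \varphi(s):=(|s|-1)_+,
 \qquad
 \psi(s):=\begin{cases}s^2/4,&|s|\le2,\\ |s|-1,&|s|>2.\end{cases}
\]
Their elementary properties are listed in Lemma~\ref{lem:huber}.

\subsection{The statistical model and its spectrum}

Let \((X_i,Y_i)_{i\le m}\) be independent draws from a Borel law \(P\) on
\(\Hh\times\{-1,+1\}\) whose inputs lie almost surely in a separable closed
subspace. Put
\[
 Z_i:=Y_iX_i,\qquad r_m:=\max_i\norm{X_i},\qquad
 \gamma_m:=\sup_{\norm w=1}\min_i\ip w{Z_i}.
\]
The sample is \emph{separable} if \(\gamma_m>0\). In that case \(u_m\) is the
vector of least norm with \(\ip{u_m}{Z_i}\ge1\) for all \(i\), and
\(K_m:=r_m^2\norm{u_m}^2=r_m^2/\gamma_m^2\). The risk is
\[
 \Risk(u):=P\{(x,y):y\ip ux\le0\}.
\]

A \emph{dual solution} is a vector \(\alpha\in[0,\infty)^m\) such that
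\[
 u_m=\sum_i\alpha_iZ_i,\qquad
 \alpha_i\bigl(1-\ip{u_m}{Z_i}\bigr)=0\quad(i\le m).
\]
One always exists, and \(\sum_i\alpha_i=\norm{u_m}^2\); see
Appendix~\ref{sec:appendix}. Given a dual solution, let
\(\lambda_1\ge\lambda_2\ge\cdots\) be the eigenvalues of the matrix
\[
 \bigl(\sqrt{\alpha_i\alpha_j}\,\ip{X_i}{X_j}\bigr)_{i,j\le m}.
\]
The nonzero ones are also those of \(A_m=\sum_i\alpha_iX_i\otimes X_i\). Let
\(\alpha_{(1)}\ge\alpha_{(2)}\ge\cdots\) be the ordered coefficients, and
extend both sequences by zeros. The \emph{threshold rank} and the
\emph{truncated ratio} are
\[
 N_m:=|\{j:\lambda_j>\tau\}|,
 \qquad
 K_m^{\rm top}:=\max\Bigl\{\sum_{j\le N_m}\lambda_j,\
                      r_m^2\sum_{j\le N_m}\alpha_{(j)}\Bigr\}.
\]
We have \(A_mu_m=u_m\), so \(1\) is always an eigenvalue. Together with
\(\tr A_m\le r_m^2\sum_i\alpha_i=K_m\), this gives
\begin{equation}
 N_m\ge1,\qquad \tau N_m\le K_m^{\rm top}\le K_m.
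 \label{eq:comparison}
\end{equation}

\subsection{The deletion model with a spectral budget}

Fix \(x_1,\ldots,x_n\) in the unit ball of \(\Hh\). For \(B\subseteq[n]\),
let \(u_B\) be the vector of least norm with \(\ip{u_B}{x_i}\ge1\) for all
\(i\notin B\), if there is one. Dual solutions \(\alpha(B)\) for this system
are extended by zero on \(B\).

Let \(d\ge1\) be an integer and let \(k\ge d\). We call \(B\)
\emph{\((d,k)\)-admissible} if \(u_B\) exists, \(\ip{u_B}{x_i}\le0\) for all
\(i\in B\), and there are a dual solution \(\alpha(B)\) and an orthogonal
projection \(\Pi_B\) of rank at most \(d\) such that
\begin{align}
 &\sum_i\alpha_i(B)\ip v{(I-\Pi_B)x_i}^2\le\tau\norm v^2
   \qquad(v\in\Hh),\label{eq:tail}\\
 &\sum_i\alpha_i(B)\norm{\Pi_Bx_i}^2\le k,\label{eq:top}\\
 &|\{i:\alpha_i(B)>k/d\}|\le d.\label{eq:heavy}
\end{align}
We fix one such pair \(\alpha(B),\Pi_B\) for each admissible \(B\). The
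projections of different sets need not be related, and no bound on
\(\norm{u_B}\) is assumed.

\subsection{Laws on deletion sets}

An \emph{admissible law} is a probability law \(\nu\) on the
\((d,k)\)-admissible sets. For \(B\sim\nu\), let \(H(B)\) be its Shannon
entropy, and define
\[
 U:=u_B,\qquad V:=U-\E U,\qquad t:=\E\norm V^2,
 \qquad\bar\alpha_i:=\E\alpha_i(B).
\]
For each index \(i\), put
\[
 \xi_i:=\one_{\{i\in B\}},\qquad p_i:=\E\xi_i,\qquad
 g_i:=1-\ip U{x_i},\qquad G_i:=\E[\xi_ig_i],\qquad v_i:=\E[\xi_iV].
\]
The deficit \(g_i\) is at least \(1\) when \(i\in B\) and at most \(0\)
otherwise. Hence
\begin{equation}
 G_i\ge p_i,\qquad G_i\ge\E g_i,\qquad
 -\ip{v_i}{x_i}=G_i-p_i\E g_i\ge(1-p_i)G_i.
 \label{eq:gap}
\end{equation}
The law is \emph{spread} if every \(p_i\) lies in \([0,\eps]\cup\{1\}\).

\subsection{Main results}

\begin{theorem}[Threshold-rank SVM bound]
\label{thm:main}
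For every \(P\), \(m\ge1\), and \(\delta\in(0,1)\), the following holds with
probability at least \(1-\delta\). If \(\gamma_m>0\), then for every dual
solution,
\[
 \boxed{
 \Risk(u_m)\le\frac{C_\tau}{m}
 \left(N_m\log\left(2+\frac{K_m^{\rm top}}{N_m}\right)
       +\log\frac1\delta\right).}
\]
\end{theorem}

By \eqref{eq:comparison} and \(\log(2+x)\le1+x\), the complexity term is at
most \((1+1/\tau)K_m\). With \(\tau=1/2\) we recover
\cite[Theorem~2.1]{HK26} up to a universal constant, which we have not tried
to optimize.

\begin{theorem}[Spectral deletion-family bound]
\label{thm:count}
If \(\Ff\) is a family of \((d,k)\)-admissible sets, each of cardinality
\(q\), then
\[
 \boxed{\log|\Ff|\le C_\tau\left(d\log\frac{ek}d+q\right).}
\]
\end{theorem}

\begin{theorem}[Matching lower bound]
\label{thm:lower}
There is \(c_\tau>0\) with the following property. For every integer
\(d\ge3\), every \(k\ge d/c_\tau\), and all sufficiently large \(m\), some
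linearly separable, finitely supported law \(P\) on a Euclidean space
satisfies
\[
 \boxed{
 \Pp\left(N_m\le d,\quad K_m\le k,\quad
 \Risk(u_m)\ge\frac{c_\tau}{m}\,d\log\frac kd\right)\ge\frac1{12}.}
\]
For this law, \(N_m\) does not depend on the choice of dual solution.
\end{theorem}

\begin{corollary}[For equal norms, the small eigenvalues play no role]
\label{cor:equal}
Suppose that all training inputs have the same norm, as with the Gaussian
kernel. Then the complexity term in Theorem~\ref{thm:main} equals
\(N_m\log(2+\bar\lambda)\), where \(\bar\lambda\) is the average of the
eigenvalues that exceed \(\tau\).
\end{corollary}

\begin{proof}
The numbers \(r_m^2\alpha_i\) are now the diagonal entries of the weighted
Gram matrix. Any \(N_m\) of them sum to at most
\(\sum_{j\le N_m}\lambda_j\), so \(K_m^{\rm top}=N_m\bar\lambda\).
\end{proof}

\begin{remark}[A gain of order \(m\)]
\label{rem:mixture}
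Let \(Y\) be a uniform sign and \(X=Y\mu+g\in\R^p\), where
\(\norm\mu^2=3/m\) and \(g\sim\mathcal N(0,I/p)\) is independent of \(Y\).
Fix \(m\) and let \(p\to\infty\); this is a regime of support-vector
proliferation~\cite{HMX21}. The Gram matrix \(G\) of the \(Z_i\) tends in
probability to \(I+(3/m)\one\one^{\mathsf T}\). With probability tending to
one, the vector \(G^{-1}\one\) is therefore positive and is the unique dual
solution. Each \(\alpha_i\) tends to \(1/4\), and
\[
 (\lambda_1,\ldots,\lambda_m)\to\left(1,\tfrac14,\ldots,\tfrac14\right),
 \qquad K_m\to\frac{m+3}4 .
\]
The ratio \(K_m\), the number of support vectors, \(\tr A_m\), and
\(\log\det(I+A_m)\) are all of order \(m\), so none of them gives a bound
that decreases with \(m\). For \(\tau=1/2\), however, \(N_m\to1\) and
\(K_m^{\rm top}\to1\), and Theorem~\ref{thm:main} gives
\(O(\log(e/\delta)/m)\).
\end{remark}

\begin{remark}[The threshold must be below one]
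Let \(YX\) be uniform on \(2m\) orthonormal vectors. Every nonzero eigenvalue
of \(A_m\) equals \(1\), and the risk is at least \(1/2\) for every sample.
Thus the eigenvalues strictly above \(1\) do not control the risk.
\end{remark}

\section{From a volume inequality to safe random sets}
\label{sec:safe}

This section does not involve the SVM. Let \(W\subseteq\R^n\) be a linear
subspace of dimension at most \(d\), where \(d\ge1\), and let
\(\alpha\in[0,\infty)^n\). We call \(T\subseteq[n]\) \emph{safe for
\((\alpha,W)\)} if
\begin{equation}
 \sum_{i\in T}\alpha_i\varphi(f_i)
 \le\eps^2\sum_{i=1}^n\alpha_i\psi(f_i)+5d
 \qquad(f\in W).
 \label{eq:safe}
\end{equation}
We want a lower bound on the probability of safety that does not depend on
\(n\). Set
\[
 M:=\lceil4/\eps^2\rceil,\qquad\eta:=\frac1{1+eM},\qquad
 \zeta:=\frac{\eta^2}2 .
\]

\subsection{Bounded weights and a volume submartingale}

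Replacing a set \(\Omega\) by \(\Omega\cap(\Omega-w)\) subtracts a hinge from
its support function. Replacing it by \(\Omega\cup(\Omega+w/M)\) adds a much
smaller hinge. We choose between these moves at random, with probabilities
that keep the expected volume from decreasing. Any point left at the end
certifies that not too much was subtracted.

\begin{lemma}[Random sets and bounded weights]
\label{lem:volume}
Let \(a_1,\ldots,a_n\in(0,1]\), and let \(T\) be random of density
\(\eta^2\). With probability at least \(8^{-d}\),
\begin{equation}
 \boxed{
 \sum_{i\in T}a_i\varphi(f_i)\le
 \frac{\eps^2}2\sum_{i=1}^na_i\varphi(f_i)+5d\qquad(f\in W).}
 \label{eq:additive}
\end{equation}
\end{lemma}

\begin{proof}
The case \(W=\{0\}\) is trivial, and the claim weakens as \(d\) grows. We may
therefore assume that \(W=\{(\ip b{z_i})_i:b\in\R^d\}\), where the \(z_i\)
span \(\R^d\). List the vectors \(a_i(\pm z_i,1)\in\R^d\times\R\) as
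\(w_1,\ldots,w_{2n}\). For \(b\in\R^d\), put
\[
 \Lambda_b(y,s):=\ip by-s,\qquad
 \Psi(b):=\sum_j\Lambda_b(w_j)_+=\sum_ia_i\varphi(\ip b{z_i}).
\]
Let \(\mu\) be the measure \(e^{-s}\,dy\,ds\), and start from the Minkowski
sum
\[
 \Omega_0:=\sum_j[0,w_j/M]+\bigl(\{0\}\times[0,\infty)\bigr).
\]
This closed convex set lies in \(\{s\ge0\}\). It satisfies
\(0<\mu(\Omega_0)<\infty\) and \(\sup_{\Omega_0}\Lambda_b=\Psi(b)/M\).

Select each \(j\in[2n]\) independently with probability \(\eta\), and define
\[
 \Omega_j:=
 \begin{cases}
 \Omega_{j-1}\cap(\Omega_{j-1}-w_j),&j\text{ selected},\\
 \Omega_{j-1}\cup(\Omega_{j-1}+w_j/M),&\text{otherwise}.
 \end{cases}
\]
Let \(T\) consist of those \(i\) for which both vectors \(a_i(\pm z_i,1)\)
are selected. Then \(T\) is random of density \(\eta^2\).

We first show that \(\mu(\Omega_j)\) is a submartingale. Write
\(\Omega=\Omega_{j-1}\), \(w=w_j\), and
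\(S=(\Omega+w/M)\setminus\Omega\). Suppose that \(x\in\Omega\) and
\(x+w\notin\Omega\). The first of the points \(x+lw/M\), \(1\le l\le M\),
that lies outside \(\Omega\) belongs to \(S\). Since the last coordinate of
\(w\) is at most \(1\),
\[
 \mu\bigl(\Omega\setminus(\Omega-w)\bigr)
 \le\sum_{l=1}^M\mu(S-lw/M)\le eM\mu(S).
\]
The expected increment is thus at least \((1-\eta-\eta eM)\mu(S)=0\).
Consequently \(\E\mu(\Omega_{2n})\ge\mu(\Omega_0)\).

Next, \(\Omega_{2n}\subseteq\Omega_0+\sum_j[0,w_j/M]=2\Omega_0\). For
\(s_0\ge0\), a change of variables gives
\begin{equation}
 \mu\bigl(2\Omega_0\cap\{s\ge s_0\}\bigr)
 \le e^{-s_0/2}\int_{2\Omega_0}e^{-s/2}\,dy\,ds
 =e^{-s_0/2}\,2^{d+1}\mu(\Omega_0).
 \label{eq:doubling}
\end{equation}
Take \(s_0=2(d+2)\log2\le5d\). By \eqref{eq:doubling}, the random variable
\(\mu(\Omega_{2n}\cap\{s<s_0\})\) has mean at least \(\mu(\Omega_0)/2\). By
the case \(s_0=0\) of the same inequality, it never exceeds
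\(2^{d+1}\mu(\Omega_0)\). So, with probability at least
\(2^{-d-2}\ge8^{-d}\), the set \(\Omega_{2n}\) contains a point \((y,s)\)
with \(s\le5d\).

On this event every \(\Omega_j\) is nonempty. A selected step lowers
\(\sup\Lambda_b\) by at least \(\Lambda_b(w_j)_+\), and any other step raises
it by \(\Lambda_b(w_j)_+/M\). Therefore, for all \(b\),
\[
 \ip by-5d\le\sup_{\Omega_{2n}}\Lambda_b
 \le\frac2M\Psi(b)-\sum_{i\in T}a_i\varphi(\ip b{z_i}).
\]
The right side is even in \(b\), so averaging over \(\pm b\) removes
\(\ip by\). Since \(2/M\le\eps^2/2\), this proves \eqref{eq:additive}.
\end{proof}

\subsection{Removing the additive error for comparable weights}

Rescaling \eqref{eq:additive} to large weights would also enlarge its
additive term. When the weights are comparable, that term can be removed by
discarding \(O(d)\) indices. The reason is that many small violations on
disjoint sets could be superposed into one large violation.

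\begin{lemma}[Superposition]
\label{lem:superposition}
Let \(a_1,\ldots,a_n\in(1/2,1]\), and suppose that \(T\) satisfies
\eqref{eq:additive}. Then there is \(E\subseteq T\) with
\(|E|\le80d/\eps^2\) such that
\begin{equation}
 \boxed{
 \sum_{i\in T\setminus E}a_i\varphi(f_i)\le
 \eps^2\sum_{i=1}^na_i\psi(f_i)\qquad(f\in W).}
 \label{eq:exact}
\end{equation}
\end{lemma}

\begin{proof}
Begin with \(E=\varnothing\). As long as some \(f^{(l)}\in W\) violates
\eqref{eq:exact}, add to \(E\) the set
\[
 E_l:=\{i\in T\setminus E:|f_i^{(l)}|>1\}.
\]
These sets are nonempty and disjoint, so the process stops, and
\eqref{eq:exact} then holds. Put
\(Q:=\sum_l\sum_ia_i\psi(f_i^{(l)})\). Each \(i\in E_l\) contributes more than
\(1/8\) to \(Q\), so \(|E|\le8Q\).

Let \(f=\sum_l\sigma_lf^{(l)}\), with independent uniform signs
\(\sigma_l\). Jensen's inequality, conditionally on \(\sigma_l\), gives
\(\E\varphi(f_i)\ge\varphi(f_i^{(l)})\) for every \(l\). Repeated use of
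Lemma~\ref{lem:huber}(c) gives
\(\E\varphi(f_i)\le\E\psi(f_i)\le\sum_l\psi(f_i^{(l)})\). Applying
\eqref{eq:additive} to \(f\in W\), we obtain
\[
 \eps^2Q\le\sum_l\sum_{i\in E_l}a_i\varphi(f_i^{(l)})
 \le\E\sum_{i\in T}a_i\varphi(f_i)\le\frac{\eps^2}2Q+5d.
\]
Hence \(Q\le10d/\eps^2\).
\end{proof}

\subsection{Combining the dyadic ranges}

\begin{proposition}[Probability of safety]
\label{prop:safe}
Let \(k\ge d\), and suppose that at most \(d\) of the weights \(\alpha_i\)
exceed \(k/d\). If \(T\) is random of density \(\zeta\), then
\[
 \boxed{
 \Pp\bigl(T\text{ is safe for }(\alpha,W)\bigr)
 \ge\exp\left(-\frac{120}{\eps^2}\,d\log\frac{ek}d\right).}
\]
\end{proposition}

\begin{proof}
Put \(J:=\lceil\log_2(k/d)\rceil\), and divide the indices of positive weight
into
\[
 I_0:=\{0<\alpha_i\le1\},\qquad
 I_j:=\{2^{j-1}<\alpha_i\le2^j\}\quad(1\le j\le J),\qquad
 I_*:=\{\alpha_i>2^J\}.
\]
By assumption \(|I_*|\le d\). Write \(T=T'\cap T''\), where \(T'\) and
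\(T''\) are independent and have densities \(\eta^2\) and \(1/2\).

Apply Lemma~\ref{lem:volume} on each \(I_j\), \(0\le j\le J\), with weights
\(2^{-j}\alpha_i\) and with the restriction of \(W\) to \(I_j\). By
independence, all the sets \(T'\cap I_j\) satisfy \eqref{eq:additive} with
probability at least \(8^{-d(J+1)}\). Given such a \(T'\),
Lemma~\ref{lem:superposition} provides an exceptional set in each \(I_j\)
with \(j\ge1\). The set \(T''\) avoids all of these, and also \(I_*\), with
conditional probability at least \(2^{-d-80dJ/\eps^2}\).

When both events occur, multiply \eqref{eq:exact} on \(I_j\) by \(2^j\), sum
over \(1\le j\le J\), and add \eqref{eq:additive} on \(I_0\). Since
\(\varphi\le\psi\), the result is \eqref{eq:safe}. The total probability is
at least \(2^{-84d(J+1)/\eps^2}\), and \(J+1\le2\log(ek/d)\).
\end{proof}

\section{From safe sets to the deletion count}
\label{sec:count}

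Return to the deletion model, and let \(\nu\) be an admissible law. Since
\(\E\norm U^2=\sum_i\bar\alpha_i\) and \(\E U=\sum_i\bar\alpha_ix_i\), we
have the identity of \cite[Lemma~3.1]{HK26}, followed by a consequence of
\eqref{eq:gap}:
\begin{equation}
 t=\sum_i\bar\alpha_i\E g_i\le\Gamma,
 \qquad\text{where }\Gamma:=\sum_i\bar\alpha_iG_i.
 \label{eq:kkt}
\end{equation}
The identity also controls upward movements of the scores. Indeed,
\(\ip V{x_i}=\E g_i-g_i\) and \(\E|g_i|=2G_i-\E g_i\), so
\begin{equation}
 \sum_i\bar\alpha_i\E\left|\ip V{x_i}\right|
 \le2\sum_i\bar\alpha_i\E|g_i|=4\Gamma-2t\le4\Gamma.
 \label{eq:l1}
\end{equation}

\subsection{Absorbing the small eigenvalues}

\begin{lemma}[The top eigenspaces carry the deficit]
\label{lem:absorb}
If \(\nu\) is spread, then
\begin{equation}
 \boxed{
 6\eps\Gamma\le\Xi:=\sum_D\nu(D)\sum_i\alpha_i(D)
 \Bigl(\left|\ip{v_i}{\Pi_Dx_i}\right|-\eps p_i\Bigr).}
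 \label{eq:absorb}
\end{equation}
\end{lemma}

\begin{proof}
Fix \(D\in\supp\nu\), and put \(e_i:=\ip V{(I-\Pi_D)x_i}\). If
\(\alpha_i(D)>0\), then \(i\notin D\), so \(p_i<1\) and hence
\(p_i\le\eps\). By \eqref{eq:gap} and \(|e_i|\le(1+e_i^2)/2\),
\[
 (1-\eps)G_i\le\left|\ip{v_i}{\Pi_Dx_i}\right|+\E[\xi_i|e_i|]
 \le\left|\ip{v_i}{\Pi_Dx_i}\right|+\frac{p_i}2+\frac12\E e_i^2.
\]
Using \(p_i\le G_i\), we get
\[
 \left(\frac12-2\eps\right)G_i
 \le\left|\ip{v_i}{\Pi_Dx_i}\right|-\eps p_i+\frac12\E e_i^2 .
\]
Multiply by \(\nu(D)\alpha_i(D)\), and sum over \(i\) and \(D\). By
\eqref{eq:tail} and \eqref{eq:kkt}, the last term contributes at most
\(\tau t/2\le\tau\Gamma/2\). Finally, \((1-\tau)/2-2\eps=6\eps\).
\end{proof}

We now bound \(\Xi\) in two ways. The first uses safety and shows that the
variance is small. The second uses \eqref{eq:top} and finds a coordinate
worth revealing.

\subsection{Safety bounds the separator variance}

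Say that \(T\) is \emph{safe for \(D\)} if it is safe for
\((\alpha(D),W_D)\), where
\[
 W_D:=\bigl\{(\ip v{\Pi_Dx_i})_{i\le n}:v\in\Hh\bigr\}.
\]
This space has dimension at most \(d\).

\begin{lemma}[Variance under a common safe set]
\label{lem:variance}
Let \(\nu\) be spread. Suppose that a set \(T\) contains every
\(D\in\supp\nu\) and is safe for each of them. Then
\[
 \boxed{t\le d.}
\]
\end{lemma}

\begin{proof}
Fix \(D\in\supp\nu\), define \(e_i\) as before, and put
\(f_i:=\ip V{\Pi_Dx_i}=\ip V{x_i}-e_i\). Since \(\xi_i=0\) outside \(T\),
\[
 \left|\ip{v_i}{\Pi_Dx_i}\right|-\eps p_i
 \le\E\bigl[\xi_i(|f_i|-\eps)\bigr]
 \le\one_{\{i\in T\}}\,\eps\,\E\varphi(f_i/\eps).
\]
Every realization of \(f/\eps\) lies in \(W_D\). Safety and
Lemma~\ref{lem:huber}(b) give
\[
 \eps\sum_{i\in T}\alpha_i(D)\varphi(f_i/\eps)
 \le\eps^2\sum_i\alpha_i(D)
   \left(\left|\ip V{x_i}\right|+\frac{e_i^2}{4\eps}\right)+5\eps d.
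\]
Take expectations, and average over \(D\). From \eqref{eq:l1},
\eqref{eq:tail}, \(t\le\Gamma\), and \(\eps\le1/16\), we obtain
\[
 \Xi\le4\eps^2\Gamma+\frac{\eps\tau t}4+5\eps d
 \le\frac{\eps\Gamma}2+5\eps d.
\]
Comparison with \eqref{eq:absorb} yields \(t\le\Gamma\le10d/11\).
\end{proof}

\subsection{An entropy induction that ignores the small eigenvalues}

The next argument follows \cite[Theorem~3.4]{HK26}. Lemma~\ref{lem:absorb}
allows us to run it with the budget \eqref{eq:top} in place of a bound on
\(\norm{u_B}^2\). Define
\[
 k':=\frac{k}{24\eps^2},\qquad
 \Phi(t):=\int_0^t\left(1+\log_+\frac{k'}s\right)ds,\qquad
 q(\nu):=\sum_{i:\,p_i<1}p_i.
\]
The function \(\Phi\) is increasing and concave on \([0,\infty)\), and
\(\Phi(t)=t\log(e^2k'/t)\) for \(0<t\le k'\).

\begin{proposition}[Entropy under a spectral budget]
\label{prop:entropy}
Every admissible law satisfies
\[
 \boxed{H(B)\le2\Phi(t)+q(\nu)\log\frac e\eps.}
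\]
\end{proposition}

\begin{proof}
We use induction on \(|\supp\nu|\), the case of a point mass being trivial.
An admissible set can be read off from its separator, as
\(B=\{i:\ip{u_B}{x_i}\le0\}\). Any other admissible law thus has \(t>0\).

If \(0<p_i<1\), the law of total variance shows that conditioning on
\(\xi_i\) lowers the variance, on average, by
\[
 \Delta_i:=\frac{\norm{v_i}^2}{p_i(1-p_i)}\ge p_i(1-p_i).
\]
The inequality follows from \eqref{eq:gap} and \(\norm{x_i}\le1\). If
\(p_i\in\{0,1\}\), then \(v_i=0\), and we put \(\Delta_i:=0\).

Let \(0<p_i<1\). Both conditional laws given \(\xi_i\) are admissible and have
smaller support. Their values of \(q(\cdot)\) average to at most
\(q(\nu)-p_i\). The entropy of \(\xi_i\) is at most \(p_i\log(e/p_i)\). The
chain rule, the induction hypothesis, and concavity therefore give
\begin{equation}
 H(B)\le p_i\log\frac e{p_i}+2\Phi(t-\Delta_i)
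        +\bigl(q(\nu)-p_i\bigr)\log\frac e\eps.
 \label{eq:chain}
\end{equation}
If some index has \(\eps<p_i<1\), then \eqref{eq:chain} proves the claim.

Otherwise \(\nu\) is spread. For all \(i\) and \(D\),
\[
 \left|\ip{v_i}{\Pi_Dx_i}\right|\le\sqrt{p_i\Delta_i}\,\norm{\Pi_Dx_i}
 \le\eps p_i+\frac{\Delta_i\norm{\Pi_Dx_i}^2}{4\eps}.
\]
By \eqref{eq:top} and \eqref{eq:absorb},
\(6\eps t\le\Xi\le k\max_i\Delta_i/(4\eps)\). Choose \(i\) with
\(\Delta_i\ge t/k'\). Then \(0<p_i\le\eps\), so \(p_i\le2\Delta_i\). Since
\(\log(ex)\le x\),
\begin{align*}
 p_i\log\frac e{p_i}
 &=p_i\log\frac1{\Delta_i}+p_i\log\frac{e\Delta_i}{p_i}
 \le2\Delta_i\log_+\frac{k'}t+\Delta_i\\
 &\le2\Delta_i\Phi'(t)\le2\Phi(t)-2\Phi(t-\Delta_i).
\end{align*}
Inserting this into \eqref{eq:chain} completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Assume that \(\Ff\) is nonempty. For \(T\subseteq[n]\), let
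\[
 \Ff_T:=\{B\in\Ff:B\subseteq T\text{ and }T\text{ is safe for }B\}.
\]
Draw \(T\) with density \(\zeta\). Safety for \(B\) depends only on the
indices with \(\alpha_i(B)>0\). These lie outside \(B\), so safety is
independent of \(\{B\subseteq T\}\). By \eqref{eq:heavy},
Proposition~\ref{prop:safe}, and averaging, some \(T\) satisfies
\[
 |\Ff_T|\ge\zeta^q
 \exp\left(-\frac{120}{\eps^2}\,d\log\frac{ek}d\right)|\Ff|.
\]

We pass to a spread subfamily by a standard restriction; see, for
example,~\cite{ALWZ21}. Choose \(B_0\subseteq[n]\) to maximize
\(\eps^{-|B_0|}|\{B\in\Ff_T:B\supseteq B_0\}|\), and let \(\Ff'\) consist of
the members of \(\Ff_T\) containing \(B_0\). Then \(|B_0|\le q\), and
comparison with the empty set gives \(|\Ff'|\ge\eps^q|\Ff_T|\). Comparison
with each \(B_0\cup\{i\}\) shows that the uniform law \(\nu\) on \(\Ff'\) is
spread.

Lemma~\ref{lem:variance} gives \(t\le d\le k'\) for this law, and
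\(q(\nu)\le q\). Proposition~\ref{prop:entropy} now bounds \(\log|\Ff'|\).
Altogether,
\[
 \log|\Ff|\le\frac{120}{\eps^2}\,d\log\frac{ek}d
 +2d\log\frac{e^2k}{24\eps^2d}+q\log\frac e{\zeta\eps^2}.\qedhere
\]
\end{proof}

\section{From the deletion count to the risk bound}
\label{sec:statistical}

We use the reduction of \cite[Section~4]{HK26}, with a union bound over two
parameters. For a separable sample, \(\Risk(u_m)\le R_m^\le+\rho_m\), where
\[
 R_m^\le:=P\{(x,y):y\ip{u_m}x\le0,\ \norm x\le r_m\},\qquad
 \rho_m:=P\{(x,y):\norm x>r_m\}.
\]
The order-statistic estimate \cite[Lemma~4.2]{HK26} gives, for every \(P\),
\begin{equation}
 \Pp(\rho_m>s)\le e^{-ms}\qquad(s\ge0).
 \label{eq:radius}
\end{equation}

\subsection{Moments under a fixed spectral budget}

For integers \(d\ge1\) and \(j\ge0\), let \(\mathcal E_{d,j}\) be the set of
separable samples of size \(m\) that have a dual solution with
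\begin{equation}
 \lambda_{d+1}\le\tau,\qquad
 \lambda_1+\cdots+\lambda_d\le2^jd,\qquad
 r_m^2\alpha_{(d+1)}\le2^j.
 \label{eq:event}
\end{equation}
This set is invariant under permutations, and it is Borel by
Lemma~\ref{lem:measurable}. Let \(c\) be the constant of
Theorem~\ref{thm:count}.

\begin{proposition}[Moment bound]
\label{prop:moment}
For every integer \(\ell\ge1\),
\[
 \boxed{
 \E\bigl[\one_{\mathcal E_{d,j}}(R_m^\le)^\ell\bigr]
 \le e^{c(d(j+1)+\ell)}\left(\frac\ell m\right)^\ell.}
\]
\end{proposition}

\begin{proof}
Draw \(m+\ell\) independent observations. Let \(\Ff\) be the family of
\(\ell\)-subsets \(B\subseteq[m+\ell]\) with two properties. First, the
observations outside \(B\) form a sample in \(\mathcal E_{d,j}\). Second,
each observation in \(B\) lies within the radius of that sample and is
misclassified by its separator. By conditioning on the first \(m\)
observations and then using exchangeability,
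\[
 \E\bigl[\one_{\mathcal E_{d,j}}(R_m^\le)^\ell\bigr]
 =\Pp\bigl(\{m+1,\ldots,m+\ell\}\in\Ff\bigr)
 =\binom{m+\ell}\ell^{-1}\E|\Ff|.
\]

Suppose that \(\Ff\) is nonempty. For each \(B\in\Ff\), the retained radius
equals the radius \(r>0\) of the whole pool. Set \(x_i:=Y_iX_i/r\). This
scaling multiplies each separator by \(r\) and each dual solution by \(r^2\),
and it leaves the dual-weighted operator unchanged. Choose a dual solution as
in \eqref{eq:event}. Let \(\Pi_B\) project onto the span of the eigenvectors
of its operator whose eigenvalues exceed \(\tau\). The rank is at most \(d\),
and \eqref{eq:tail}--\eqref{eq:heavy} hold with \(k=2^jd\).

Theorem~\ref{thm:count} gives \(|\Ff|\le e^{c(d(j+1)+\ell)}\). The claim
follows from \(\binom{m+\ell}\ell\ge(m/\ell)^\ell\).
\end{proof}

\subsection{Peeling over the rank and the truncated ratio}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
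Put \(\ell_{d,j}:=\lceil(c+3)d(j+1)+\log(1/\delta)\rceil\). By
Proposition~\ref{prop:moment} and Markov's inequality,
\[
 \Pp\left(\mathcal E_{d,j},\ R_m^\le>e^{c+1}\frac{\ell_{d,j}}m\right)
 \le e^{cd(j+1)-\ell_{d,j}}\le\delta e^{-3(d+j)}.
\]
These probabilities sum to less than \(\delta/2\). By \eqref{eq:radius},
\(\rho_m\le\log(2/\delta)/m\) outside a further event of probability at most
\(\delta/2\).

Take a separable sample outside all of these events, and any dual solution.
Let \(d=N_m\), and let \(j\) be the least nonnegative integer with
\(2^j\ge K_m^{\rm top}/d\). Since
\(r_m^2\alpha_{(d+1)}\le K_m^{\rm top}/d\), all three conditions in
\eqref{eq:event} hold. Hence
\[
 m\Risk(u_m)\le e^{c+1}\ell_{d,j}+\log\frac2\delta.
\]
Moreover, \(d(j+1)\le5N_m\log(2+K_m^{\rm top}/N_m)\). The right side is at
least \(5\log2\), so it also absorbs the remaining additive constants.
\end{proof}

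\section{Why the logarithm is unavoidable}
\label{sec:lower}

We build a binary tree of constraints in the plane. Each node holds one rare
observation, whose presence or absence sends the minimizer into one of the two
subtrees. Every rare observation missing along the resulting path is
misclassified. The ratio \(K_m\) grows at most exponentially with the depth,
while the threshold rank stays at most three.

\subsection{One node of the tree}

In \(\R^2\), let
\[
 Q:=\{z:\norm z\le2\},\qquad O:=\{z:z_2\ge4|z_1|+10\}.
\]
In the coordinates of a node, the minimizer will lie in \(Q\) if the path
visits that node and in \(O\) otherwise.

\begin{lemma}[A self-similar switch]
\label{lem:switch}
There are \(\theta\in(0,1)\), affine functions \(L,L_0,L_1\) on \(\R^2\), and
invertible affine maps \(F_0,F_1\) of \(\R^2\), all depending only on
\(\tau\), such that the following hold for \(b\in\{0,1\}\), with
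\(Q_b:=F_b(Q)\):
\begin{enumerate}[label=(\alph*)]
\item \(Q_b\subseteq Q\) and \(O\cup Q_{1-b}\subseteq F_b(O)\);
\item \(L>0\) on \(O\), \(L\le-1\) on \(Q_0\), and \(-\tau\le L<0\) on
\(Q_1\);
\item \(L_b>0\) on \(O\cup Q_{1-b}\), and \(-\tau\le L_b<0\) on \(Q_b\);
\item \(\norm z^2+bL(z)^2+L_b(z)^2-\theta^2\norm{F_b^{-1}(z)}^2\) does not
depend on \(z\).
\end{enumerate}
\end{lemma}

\begin{proof}
Put \(c_0=(0,0)\), \(c_1=(1,1/2)\), and
\[
 L(z):=\frac2\tau\ip{c_1}{z-c_1}-\frac\tau2 .
\]
Then \(L(c_0)<-1\) and \(L(c_1)=-\tau/2\). On \(O\) we have
\(\ip{c_1}z\ge5\), so \(L>0\) there. The gradient of \(\norm z^2+bL(z)^2\)
vanishes at \(c_b\). Thus, for a positive definite matrix \(S_b\),
\[
 \norm z^2+bL(z)^2=\ip{z-c_b}{S_b(z-c_b)}+\text{const}.
\]

Let \(n_0=(0,1)\) and \(n_1=(-1,1)\). Then \(\ip{n_b}{c_{1-b}-c_b}=1/2\), and
\(\ip{n_b}{z-c_b}\ge3z_2/4\) on \(O\). Choose small closed discs
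\(U_b\subseteq Q\) centered at \(c_b\), and \(a>0\), so that \(L\le-1\) on
\(U_0\), \(-\tau\le L<0\) on \(U_1\), and
\begin{equation}
 \ip{n_b}{z-z'}\ge a\bigl(1+\norm{z-z'}\bigr)
 \qquad(z'\in U_b,\ z\in O\cup U_{1-b}).
 \label{eq:separate}
\end{equation}
Fix \(\sigma>0\) so small that \(c_b':=c_b+\sigma S_b^{-1}n_b\) is interior to
\(U_b\) for both \(b\). By completing the square, write
\(\ip y{S_by}=\chi_b(y)^2+s_b\ip{n_b}y^2\). Here \(s_b>0\), and the linear
form \(\chi_b\) is independent of \(\ip{n_b}\cdot\).

For a large \(\beta\) and a small \(\theta\), define
\[
 L_b(z):=\beta\ip{n_b}{z-c_b'}-\frac\sigma\beta,\qquad
 F_b^{-1}(z):=\frac1\theta
 \left(\chi_b(z-c_b'),\ \sqrt{s_b+\beta^2}\,\ip{n_b}{z-c_b'}\right).
\]
The gradient of \(\norm z^2+bL^2+L_b^2\) at \(c_b'\) is
\(2\sigma n_b-2\sigma n_b=0\). Its quadratic part has matrix
\(S_b+\beta^2n_b\otimes n_b\). This proves (d).

By \eqref{eq:separate}, we can fix \(\beta>\sigma/\tau\) so large that, on
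\(O\cup U_{1-b}\), the function \(L_b\) is positive and \(F_b^{-1}\) takes
values in \(O\) for every \(\theta\le1\). As \(\theta\downarrow0\), the set
\(Q_b\) shrinks to \(c_b'\), where \(L_b=-\sigma/\beta\in(-\tau,0)\). For
small \(\theta\) we therefore have \(Q_b\subseteq U_b\) and
\(-\tau\le L_b<0\) on \(Q_b\). Properties (a)--(c) follow.
\end{proof}

\subsection{The tree as an SVM sample}

Fix a depth \(s\ge1\). For a binary word \(v=v_1\cdots v_j\), write
\(F_v=F_{v_1}\circ\cdots\circ F_{v_j}\). To each word \(v\) of length less
than \(s\), attach the \emph{rare} function \(L\circ F_v^{-1}\) and the two
\emph{frequent} functions \(L_0\circ F_v^{-1}\) and \(L_1\circ F_v^{-1}\).
Enumerate all of these as
\[
 h_i(z)=\ip{a_i}z+b_i,\qquad i\in I,
\]
and put \(\theta_i:=\theta^{|v|}\) when \(h_i\) is attached to \(v\). Let
\(M_0:=1+\sum_i|1+b_i|\). In \(\R\times\R^2\times\R^I\), with \(\mathbf e_i\)
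the standard basis of \(\R^I\), define
\[
 x_*:=(1/M_0,\,0,\,0),\qquad
 x_i:=\bigl((1+b_i)/M_0,\ a_i,\ \mathbf e_i/\theta_i\bigr).
\]
All of these vectors receive the label \(+1\), and \(x_*\) counts as frequent.
They are linearly independent. Hence they are separable, and the dual-weighted
operator of a sample drawn from them depends only on which vectors occur.

Consider a sample containing every frequent vector. Its \emph{path}
\(\omega\in\{0,1\}^s\) is defined recursively: \(\omega_{j+1}=1\) if and only
if the rare vector attached to \(\omega_1\cdots\omega_j\) is present.

\begin{lemma}[Errors along the path]
\label{lem:tree}
For such a sample, \(N_m\le3\) and \(K_m\le C_1^s\), where \(C_1\ge2\) depends
only on \(\tau\). The SVM misclassifies every absent rare vector on the path.
\end{lemma}

\begin{proof}
Put \(z_\omega:=F_\omega(0)\), and let \(v\) be a node. If \(v\) is a prefix
of \(\omega\) followed by the letter \(b\), then (a) gives
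\(F_v^{-1}(z_\omega)\in Q_b\). If \(v\) is not a prefix of \(\omega\), then
\(F_v^{-1}(z_\omega)\in O\). To see this, use
\(Q_{1-b}\subseteq F_b(O)\) at the first letter where \(v\) differs from
\(\omega\), and \(O\subseteq F_b(O)\) at each later letter.

By (b) and (c), the present functions that are negative at \(z_\omega\) are
attached to the path. At a path node with next letter \(b\), they are the copy
of \(L_b\) and, when \(b=1\), the copy of \(L\). Their values lie in
\([-\tau,0)\), and every other present function is positive at \(z_\omega\).
Applying (d) successively along the path shows that, near \(z_\omega\),
\[
 \norm z^2+\sum_{i\text{ present}}\theta_i^2\,h_i(z)_-^2
 =\theta^{2s}\norm{F_\omega^{-1}(z)}^2+\text{const}.
\]
The gradient therefore vanishes at \(z_\omega\). Set
\(\alpha_i:=\theta_i^2h_i(z_\omega)_-\in[0,1]\) for present \(i\), and
\(\alpha_i:=0\) for absent \(i\). Stationarity says that
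\(z_\omega=\sum_i\alpha_ia_i\). With
\(\alpha_*:=M_0^2-\sum_i\alpha_i(1+b_i)\ge0\), we have
\[
 u:=\alpha_*x_*+\sum_i\alpha_ix_i
   =\bigl(M_0,\ z_\omega,\ (\alpha_i/\theta_i)_{i\in I}\bigr).
\]
The score of \(x_*\) is \(1\). The score of \(x_i\) is
\(1+h_i(z_\omega)_+\) if it is present, and \(1+h_i(z_\omega)\) if it is
absent. So \(u\) satisfies the KKT conditions and is the SVM solution. By (b),
each absent rare vector on the path has score at most \(0\).

The compression of \(A_m\) to \(\R^I\) is diagonal, with entries
\(\alpha_i/\theta_i^2\le\tau\). This subspace has codimension three, so the
min--max principle gives \(N_m\le3\). Finally, \(|I|\), \(\norm{a_i}\),
\(|b_i|\), and \(1/\theta_i\) are all at most exponential in \(s\). The same
is then true of \(M_0\), \(r_m\), and \(\norm u\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take \(c_\tau\le1/C_1\), and set
\[
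 n:=\lfloor d/3\rfloor\ge\frac d5,\qquad
 s:=\left\lfloor\frac{\log(k/d)}{\log C_1}\right\rfloor
   \ge\frac{\log(k/d)}{2\log C_1}.
\]
Place \(n\) copies of the tree in orthogonal subspaces. For large \(m\), give
each rare vector probability \(1/m\), and divide the remaining mass equally
among the frequent vectors. The SVM and its operator split as direct sums.
If all frequent vectors occur, Lemma~\ref{lem:tree} gives \(N_m\le3n\le d\)
and \(K_m\le nC_1^s\le k\). In addition, \(m\Risk(u_m)\) is at least the
number of absent rare vectors on the \(n\) paths.

As \(m\to\infty\), all frequent vectors occur with probability tending to one.
The absence indicators of the rare vectors converge jointly to independent
Bernoulli\((1/e)\) variables. Each step of a path inspects a new indicator, so
the number of absences on the paths converges in law to a binomial variable
\(S\) with parameters \(ns\) and \(1/e\). Since \(\E S^2\le ns\,\E S\), the
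Paley--Zygmund inequality gives
\[
 \Pp\left(S\ge\frac{ns}{2e}\right)\ge\frac1{4e}>\frac1{12}.
\]
The theorem follows once we also require \(c_\tau\le1/(20e\log C_1)\).
\end{proof}

\section{Conclusion}

The margin bound pays for the whole trace of the dual-weighted Gram matrix.
Theorem~\ref{thm:main} shows that the eigenvalues below any fixed \(\tau<1\)
can be dropped from this account: they cannot produce the unit score changes
that deletions require. The remaining \(N_m\) directions cost \(O(N_m)\) for
each dyadic range of large dual coefficients, and an entropy induction handles
the small coefficients. The resulting complexity is at most
\[
 N_m\log\left(2+\frac{K_m}{N_m}\right),
\]
and the tree construction shows that this is the correct worst-case order
under bounds on \(N_m\) and \(K_m\).

\appendix

\section{Convex-analytic facts}
\label{sec:appendix}

We use the standard KKT theorem for a finite feasible system
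\(\ip u{x_i}\ge1\). A feasible \(u\) has least norm if and only if it is a
nonnegative combination \(\sum_i\alpha_ix_i\) of vectors with
\(\ip u{x_i}=1\), and in that case \(\sum_i\alpha_i=\norm u^2\). Necessity is
\cite[Lemma~A.2]{HK26}. For sufficiency, every feasible \(u'\) satisfies
\(\ip{u'}u\ge\sum_i\alpha_i=\norm u^2\), and hence
\(\norm{u'}\ge\norm u\).

\begin{lemma}[Hinge and Huber functions]
\label{lem:huber}
For all real \(a,b\):
\begin{enumerate}[label=(\alph*)]
\item \(\varphi(a)\le\psi(a)\le a^2/4\), and \(\psi(a)>1/4\) if \(|a|>1\);
\item \(\psi(a+b)\le|a|+b^2/4\);
\item \(\psi(a+b)+\psi(a-b)\le2\psi(a)+2\psi(b)\).
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the definitions and \(|a|-1\le a^2/4\). The derivative
\(\psi'(s)\) is \(s/2\) clipped to \([-1,1]\). Thus \(\psi\) is
\(1\)-Lipschitz, which gives (b). For \(s\ge0\),
\[
 \psi'(a+s)-\psi'(a-s)\le\min\{s,2\}=2\psi'(s).
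\]
Integrating over \(0\le s\le|b|\) proves (c).
\end{proof}

\begin{lemma}[Measurability]
\label{lem:measurable}
On a separable Hilbert space, each set \(\mathcal E_{d,j}\) is Borel.
\end{lemma}

\begin{proof}
By \cite[Lemma~A.4]{HK26}, the samples with \(\gamma_m>0\) form an open set,
on which \(u_m\) is continuous and the risks used above are Borel. Suppose
that samples in \(\mathcal E_{d,j}\) converge to a sample with
\(\gamma_m>0\). Their witnessing dual solutions are bounded, because
\(\sum_i\alpha_i=\norm{u_m}^2\), so a subsequence converges. The KKT
conditions and the inequalities \eqref{eq:event} pass to the limit. Hence
\(\mathcal E_{d,j}\) is relatively closed in an open set.
\end{proof}

For a general \(\Hh\), we apply the lemma in the separable subspace that
carries the inputs.

\end{document}
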